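\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bI}{\boldsymbol{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Extreme negative dependence for high-dimensional copulas with generalized FGM margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a generalized Farlie-Gumbel-Morgenstern (GFGM) copula, a latent Bernoulli vector limits the strength of negative dependence. We study how far this limit moves when only the $k$-variate margins of a $d$-variate copula are required to be GFGM, with a fixed common shape parameter $p$ and $2\le k\le d$. As $d\to\infty$, the smallest average pairwise Spearman's rho is multiplied by the optimal factor $(1+p)/p$ if and only if $k/d\to0$, and the factor tends to one if and only if $k/d\to1$. For FGM margins ($p=1/2$), we find the exact limiting factor whenever $k/d\to\alpha\in[0,1]$. It decreases from three to one, with a change of regime at $\alpha\approx0.177$. For other values of $p$, we give upper and lower bounds. The main tool is an asymptotically sharp bound on how far a density with interactions of order at most $k$ can shift a sample mean. For $k=2$ and $p=1/n$, random projections give explicit optimal copulas in every dimension divisible by $n(n+1)$. With bivariate FGM margins, we obtain optimal copulas in every even dimension $d\ge4$.
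\end{abstract}

\textbf{Keywords: Generalized Farlie-Gumbel-Morgenstern copulas, negative dependence, compatibility of margins, limited independence, stochastic representation}

\section{Introduction}\label{sec:intro}

Farlie-Gumbel-Morgenstern (FGM) copulas and their extensions are used because most calculations with them can be done exactly. One standard extension, due to Huang and Kotz \cite{HK}, is
\begin{equation}\label{eq:hk}
C(u,v)=uv\left(1+\theta(1-u^b)(1-v^b)\right),\qquad (u,v)\in[0,1]^2,
\end{equation}
where $b>0$. The case $b=1$ is the FGM copula. Writing $b=p/(1-p)$, Spearman's rho of \eqref{eq:hk} equals $3\theta p^2/(2-p)^2$, so for a given $p$ it is proportional to $\theta$.

Blier-Wong, Cossette, Legros and Marceau \cite{BCLM} extend \eqref{eq:hk} to any dimension $d$ using a vector of Bernoulli random variables (rvs) and Coxian-2 distributions. They call the result a generalized FGM (GFGM) copula, and they identify the extreme negative dependence (END) structure among the exchangeable ones. Its bivariate margins are of the form \eqref{eq:hk} with $\theta\sim-1/(bd)$. The END copula for $p=1/2$ appears in \cite{BCM}. Minimal dependence within the FGM and GFGM families is studied further in \cite{MS,CMMS}, and \cite{B} carries the Bernoulli representation over to Sarmanov copulas.

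These extremal results require the whole $d$-variate copula to belong to the family, and the negative dependence they allow is weak. For instance, the variance of a sum of uniform rvs with an FGM copula is at least two thirds of its value under independence. However, many calculations do not involve the whole copula. The first $k$ moments of an aggregate risk depend only on the $k$-variate margins, and the GFGM formulas for them remain valid as long as these margins are GFGM.

Our aim is to determine how much more negative dependence becomes possible under this weaker requirement. This is a compatibility problem for overlapping margins; see \cite[Chapter 3]{Joe} for background and \cite{KST} for recent work on copulas whose $(d-1)$-variate margins are independence copulas. We are not aware of earlier results on it for GFGM margins whose order grows with the dimension.

Let $\theta_{d,k}$ be the infimum of the average bivariate parameter over the $d$-variate copulas whose $k$-variate margins are all GFGM with a fixed common shape parameter $p$. Thus $\theta_{d,d}$ is the END value of \cite{BCLM}. We prove that, as $d\to\infty$,
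\[
\frac{\theta_{d,k}}{\theta_{d,d}}\to\frac{1+p}{p}\iff\frac kd\to0,
\qquad\qquad
\frac{\theta_{d,k}}{\theta_{d,d}}\to1\iff\frac kd\to1 .
\]
A larger factor than $(1+p)/p$ would make a variance negative. So margins of any order $o(d)$ are asymptotically no more restrictive than bivariate ones, while the END bound is asymptotically correct only when the margins involve nearly all the coordinates. For FGM margins we obtain the whole transition: if $p=1/2$ and $k/d\to\alpha$, then
\begin{equation}\label{eq:intro}
d\,\theta_{d,k}\to-\frac1{R(\alpha)},\qquad
R(\alpha)=\inf_{0<r\le r_*}\left\{\frac1{r^2}-\frac{1-\alpha/2}{r\artanh r}\right\},
\end{equation}
where $r_*\approx0.796$ is the root of $2(1-r^2)\artanh r=r$ in $(0,1)$. For $p\ne1/2$ and $0<\alpha<1$, we prove upper and lower bounds of a similar form, but not an exact limit.

Both bounds come from one question: how far can a density that is a sum of functions of $k$ coordinates shift a sample mean? For symmetric bits, this question underlies Tiet\"av\"ainen's bound on the covering radius of codes \cite{T}, from which we take the use of squares as test functions. Bazzi \cite{Baz} shows that this bound has the right order for $k$-wise independent bits when $k\le d^{1/3}/\log^2d$. We need the sharp constant, for continuous rvs and $k$ proportional to $d$. One step of our proof replaces pairs of roots by double roots, an idea of Peled, Yadin and Yehudayoff \cite{PYY}. Another restores positivity by mixing with the uniform distribution, as in \cite{AGM}.

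Section \ref{sec:prelim} sets up the problem. Section \ref{sec:low} answers the question on sample means, and Section \ref{sec:main} deduces the main theorem. In Section \ref{sec:biv}, we give a stochastic representation of optimal copulas for $k=2$ and certain values of $p$ and $d$. Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Bold letters denote vectors. An integral written without a domain is taken with respect to Lebesgue measure over $[0,1]$ or $[0,1]^d$, and $\|\cdot\|$ applied to a function is the corresponding $L^2$ norm. We fix $p\in(0,1)$ and set
\[
b=\frac p{1-p},\qquad \Phi(u)=u(1-u^b),\qquad \phi(u)=\Phi'(u)=1-(1+b)u^b .
\]
The function $\phi$ decreases from $1$ to $-b$, has integral zero, and satisfies
\[
\sigma^2:=\int\phi^2=\frac{p^2}{1-p^2},\qquad \frac b{\sigma^2}=\frac{1+p}p .
\]

\subsection{Copulas with GFGM margins}

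Let $\bI$ be a $d$-variate Bernoulli vector whose components have mean $p$. The GFGM$(p)$ copula of \cite{BCLM} associated with $\bI$ is the distribution of a vector $\bU$ whose components are independent given $\bI$, the $m$th having density $h_{I_m}$, where $h_0=1-\phi$ and $h_1=1+\phi/b$. Its density is
\begin{equation}\label{eq:density}
c(\bu)=1+\sum_{A\subseteq\{1,\dots,d\},\ |A|\ge2}\nu_A\prod_{m\in A}\phi(u_m),
\end{equation}
with $\nu_A=E[\prod_{m\in A}(I_m-p)/p]$. The pair $(U_i,U_j)$ has the copula \eqref{eq:hk} with parameter $\Cov(I_i,I_j)/p^2$. We need the following converse, which is familiar for FGM copulas (see \cite{BCM}).

\begin{lemma}\label{lem:converse}
A nonnegative function of the form \eqref{eq:density}, with arbitrary real coefficients $\nu_A$, is the density of a GFGM$(p)$ copula.
\end{lemma}
\begin{proof}
Since $h_0,h_1$ form a basis of the span of $1$ and $\phi$, we may write $c(\bu)=\sum_{\boldsymbol i\in\{0,1\}^d}a_{\boldsymbol i}\prod_mh_{i_m}(u_m)$. We have $h_0(0)=h_1(1)=0$ and $h_0(1),h_1(0)>0$, so evaluating at $\bu=\boldsymbol1-\boldsymbol i$ gives $a_{\boldsymbol i}\ge0$. Each univariate margin of $c$ equals $1=(1-p)h_0+ph_1$. Hence the $a_{\boldsymbol i}$ are the probabilities of a Bernoulli vector with means $p$.
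\end{proof}

\begin{definition}
For $2\le k\le d$, let $\mathcal C_{d,k}$ be the class of $d$-variate copulas all of whose $k$-variate margins are GFGM$(p)$. For $C\in\mathcal C_{d,k}$, let $\bar\theta(C)$ be the average of the parameters of its $\binom d2$ bivariate margins. We define $\theta_{d,k}=\inf\{\bar\theta(C):C\in\mathcal C_{d,k}\}$.
\end{definition}

A uniformly random permutation of the coordinates preserves $\mathcal C_{d,k}$ and $\bar\theta$. The infimum is therefore the same over exchangeable copulas. If $\bU$ has copula $C\in\mathcal C_{d,k}$, then
\begin{equation}\label{eq:variance}
\Var\left(\sum_{m=1}^d\phi(U_m)\right)=d\sigma^2\left(1+(d-1)\sigma^2\bar\theta(C)\right),
\qquad\text{so}\qquad \theta_{d,k}\ge-\frac1{(d-1)\sigma^2}.
\end{equation}
For $k=d$, we have
\[
\bar\theta(C)=\frac{\Var(I_1+\dots+I_d)-dp(1-p)}{p^2d(d-1)} .
\]
The END copula minimizes the variance in the numerator, and the minimum is at most $1/4$. Thus
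\begin{equation}\label{eq:end}
d\,\theta_{d,d}\to-1/b .
\end{equation}

\subsection{A univariate optimization problem}

We call a continuous function $w:[0,1]\to\mathbb R$ a \emph{score} if it attains its maximum $w^*$ only on a null set. For $\lambda>w^*$, let $G(\lambda)=\int(\lambda-w)^{-1}$. The function $(\lambda-w^*)G(\lambda)$ increases continuously and strictly from $0$ to $1$, so it equals $1/2$ at a unique point $\lambda_*$. Define
\begin{equation}\label{eq:R}
\ell_\lambda(\alpha)=\lambda-\frac{1-\alpha/2}{G(\lambda)},\qquad
R_w(\alpha)=\inf_{\lambda\ge\lambda_*}\ell_\lambda(\alpha)\quad(0\le\alpha\le1).
\end{equation}
Each $\ell_\lambda$ is an increasing affine function on $\mathbb R$. For $\lambda\ge\lambda_*$, we also set
\[
f_\lambda=\frac1{G(\lambda)(\lambda-w)},\qquad g_\lambda=2\left(1-\frac1{f_\lambda}\right),\qquad a(\lambda)=2\left(1-\frac1{\|f_\lambda\|^2}\right),\qquad \alpha_*=a(\lambda_*).
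\]
These definitions give
\begin{equation}\label{eq:f}
\int f_\lambda=1,\qquad 0<\min f_\lambda\le f_\lambda\le2,\qquad w=\ell_\lambda(g_\lambda).
\end{equation}
Since $f_\lambda$ is not constant and is smaller than $2$ almost everywhere, we have $0<a(\lambda)<1$.

\begin{lemma}\label{lem:R}
Let $w$ be a score.
\begin{enumerate}
\item Every $\alpha\in(0,\alpha_*]$ equals $a(\lambda)$ for some $\lambda\ge\lambda_*$, and $R_w(a(\lambda))=\int wf_\lambda^2/\|f_\lambda\|^2$.
\item For $\alpha\in[\alpha_*,1]$, we have $R_w(\alpha)=w^*-(1-\alpha)(\lambda_*-w^*)$.
\item We have $R_w(0)=\int w<R_w(\alpha)<w^*=R_w(1)$ for $0<\alpha<1$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $a$ is continuous, and it tends to zero at infinity because $f_\lambda\to1$ uniformly. For $\lambda,\mu\ge\lambda_*$, the Cauchy-Schwarz inequality gives $\int f_\lambda^2/f_\mu\ge1$, with equality if $\mu=\lambda$. So the mean of $g_\mu$ under the density $f_\lambda^2/\|f_\lambda\|^2$ is at most $a(\lambda)$. By \eqref{eq:f}, the mean of $w$ is at most $\ell_\mu(a(\lambda))$, with equality if $\mu=\lambda$. This proves the first statement.

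Next, $\ell_\mu(1)\ge w^*=\ell_{\lambda_*}(1)$ for $\mu\ge\lambda_*$. Hence $\ell_{\lambda_*}$ is the lowest of the lines at both $\alpha_*$ and $1$, and therefore in between. Its slope is $1/(2G(\lambda_*))=\lambda_*-w^*$, which proves the second statement.

Finally, $\ell_\lambda(0)=\lambda-1/G(\lambda)\ge\int w$ by Jensen's inequality, and $\ell_\lambda(0)=\int wf_\lambda\to\int w$ as $\lambda\to\infty$. The strict inequalities follow from the concavity of $R_w$ and from $R_w\le\ell_{\lambda_*}$.
\end{proof}

\section{Densities of low degree}\label{sec:low}

A \emph{density of degree $k$} is a probability density on $[0,1]^d$ that is a finite sum of bounded measurable functions, each depending on at most $k$ coordinates. Throughout this section, $w$ is a score, $W_d(\bu)=d^{-1}\sum_mw(u_m)$, and $k=k(d)\in\{0,\dots,d\}$ satisfies $k/d\to\alpha$. We show that a density of degree $k$ can move $W_d$ up to $R_w(\alpha)$ and no further.

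\subsection{Shifting the sample mean}

\begin{proposition}\label{prop:reach}
Let $\varepsilon>0$. For all large $d$, there is a density $P$ on $[0,1]^d$ such that $\int PW_d\ge R_w(\alpha)-\varepsilon$ and $P$ is a finite sum of bounded functions, each depending on at most $k$ of the values $w(u_1),\dots,w(u_d)$.
\end{proposition}
\begin{proof}
For $\alpha=0$, take $P=1$. Otherwise, Lemma \ref{lem:R} provides $\gamma\in[0,1]$ and $\lambda\ge\lambda_*$ with
\[
\alpha=\gamma+(1-\gamma)a(\lambda),\qquad R_w(\alpha)=\gamma w^*+(1-\gamma)\frac{\int wf_\lambda^2}{\|f_\lambda\|^2}.
\]
Indeed, take $\gamma=0$ if $\alpha\le\alpha_*$ and $\lambda=\lambda_*$ if $\alpha>\alpha_*$. Fix $\eta\in(0,1)$, and let $n=\lfloor(1-\eta)(1-\gamma)d\rfloor$ and $j=\lfloor(1-\eta)\gamma d\rfloor$. The terms of the expansion
\[
H(\bu):=\prod_{m=1}^nf_\lambda(u_m)=\sum_{A\subseteq\{1,\dots,n\}}\prod_{m\in A}(f_\lambda(u_m)-1)
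\]
are orthogonal, with squared norms $(\|f_\lambda\|^2-1)^{|A|}$. The share of $\|H\|^2$ carried by the sets of size $l$ is therefore the probability that a binomial rv with parameters $n$ and $a(\lambda)/2$ equals $l$.

Let $H_0$ be the sum of the terms with $|A|\le na(\lambda)/2+n^{2/3}$. By Chebyshev's inequality, $\|H-H_0\|/\|H\|\to0$ (if $\gamma=1$, then $H_0=H=1$). Hence the $L^1$ distance between the densities $H_0^2/\|H_0\|^2$ and $H^2/\|H\|^2$ tends to zero. Let $h$ be the uniform density on $\{w>w^*-\eta\}$ and put
\[
P(\bu)=\frac{H_0(\bu)^2}{\|H_0\|^2}\prod_{m=n+1}^{n+j}h(u_m).
\]
Each term in the expansion of $P$ depends on at most $na(\lambda)+2n^{2/3}+j\le(1-\eta)\alpha d+o(d)$ of the $w(u_m)$, which is at most $k$ for large $d$. Moreover,
\[
\int PW_d\ge(1-\eta)\left(R_w(\alpha)-\gamma\eta\right)+\eta\int w-o(1).
\]
It remains to take $\eta$ small.
\end{proof}

\subsection{An inequality for binomial distributions}

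The density in Proposition \ref{prop:reach} is a square multiplied by a product of univariate densities. A general density of degree $k$ need not be a sum of such functions. The next lemma shows that, for Bernoulli coordinates and symmetric functions, this costs only a polynomial factor.

\begin{lemma}\label{lem:binomial}
Let $B_1,B_2,\dots$ be independent Bernoulli rvs with mean $q\in(0,1)$. Let $f:\{0,1\}\to(0,2]$ satisfy $E[f(B_1)]=1$, and put $g=2(1-1/f)$, $N=\sum_{m\le n}B_m$ and $\Gamma=\sum_{m\le n}g(B_m)$. There is a constant $K>0$, depending only on $q$ and $f$, such that
\begin{equation}\label{eq:binomial}
E\left[|\pi(N)|e^{s\Gamma}\right]\le4(n+1)^8e^{sj+Ks^2n}E|\pi(N)|
\end{equation}
for all $s\in[0,1]$, all $0\le j\le n$ and all real polynomials $\pi$ of degree at most $j$.
\end{lemma}
\begin{proof}
\emph{Step 1: squares.} On the two-dimensional Hilbert space of functions of $B_1$, let $D$ be the orthogonal projection $h\mapsto h-E[h]$, and regard $g$ as a multiplication operator. By the Cauchy-Schwarz inequality, $(E[h])^2\le E[h^2/f]$, so $E[gh^2]\le2\Var(h)$. That is, $g-2D$ is negative semidefinite. Consequently, for a suitable $K$, the positive definite operator
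\[
e^{-sD}e^{sg}e^{-sD}=\mathrm{Id}+s(g-2D)+O(s^2)
\]
has norm at most $e^{Ks^2}$ for $s\in[0,1]$. Its $n$th tensor power is $e^{-s\mathcal D}e^{s\Gamma}e^{-s\mathcal D}$, where $\mathcal D$ is the sum of the copies of $D$ acting on the $n$ coordinates, and it has norm at most $e^{Ks^2n}$.

If $\chi$ is a polynomial of degree at most $l$, then $\chi(N)$ is a sum of functions of at most $l$ coordinates. It thus lies in the sum of the eigenspaces of $\mathcal D$ with eigenvalues at most $l$. Applying the norm bound to $e^{s\mathcal D}\chi(N)$ gives
\begin{equation}\label{eq:squares}
E\left[\chi(N)^2e^{s\Gamma}\right]\le e^{2sl+Ks^2n}E\left[\chi(N)^2\right].
\end{equation}
In particular, \eqref{eq:binomial} holds for $j=0$.

\emph{Step 2: reduction to integer roots.} The map $\pi\mapsto E|\pi(N)|$ is a norm on the polynomials of degree at most $j$, and the left side of \eqref{eq:binomial} is convex in $\pi$. It suffices to consider an extreme point $\pi$ of the unit ball. Suppose that $\pi$ has fewer than $j$ distinct roots in $\{0,\dots,n\}$. The polynomials of degree at most $j$ vanishing at these roots form a space of dimension at least two, which contains some $\chi\ne0$ with $E[\chi(N)\operatorname{sign}\pi(N)]=0$. For small $t$, both $\pi\pm t\chi$ have the same norm as $\pi$, a contradiction. After scaling, we may therefore assume that $\pi(x)=\prod_{z\in Z}(x-z)$, where $Z\subseteq\{0,\dots,n\}$ and $|Z|=j$.

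\emph{Step 3: roots at the endpoints.} If $0\in Z$, write $\pi(x)=x\pi_1(x-1)$. Let $N'$ and $\Gamma'$ be defined with $n-1$ in place of $n$. Then, for every $s\ge0$,
\[
E\left[|\pi(N)|e^{s\Gamma}\right]=nq\,e^{sg(1)}E\left[|\pi_1(N')|e^{s\Gamma'}\right].
\]
Since $f\le2$, we have $g\le1$. Hence \eqref{eq:binomial} for $\pi$ follows from \eqref{eq:binomial} for $\pi_1$, which has $j-1$ distinct roots in $\{0,\dots,n-1\}$. A root at $n$ is removed in the same way, with the factor $n(1-q)e^{sg(0)}$. Repeating this, we may assume that $Z$ is a nonempty subset of $\{1,\dots,n-1\}$.

\emph{Step 4: filling in the roots.} Let $\beta(x)=\Pr(N=x)$, $Y=\{0,\dots,n\}\setminus Z$ and $\pi^*(x)=\prod_{z\in Z}\max(|x-z|,1)$. For $x\in\{0,\dots,n\}$, the product of the distances from $x$ to the other points of this set is $x!(n-x)!$. Therefore
\[
\beta(x)\pi^*(x)=\frac{n!\,q^x(1-q)^{n-x}}{\prod_{y\in Y\setminus\{x\}}|x-y|}.
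\]
Let $x\in Z$. As $0,n\in Y$, there are consecutive points $y'<y''$ of $Y$ with $y'<x<y''$. The function
\[
\psi(t)=\frac{n!\,q^t(1-q)^{n-t}}{\prod_{y\in Y\setminus\{y',y''\}}|t-y|}
\]
is log-convex on $[y',y'']$. At an endpoint $y$ of this interval, it equals $(y''-y')\beta(y)|\pi(y)|$. It follows that $\beta(x)\pi^*(x)\le\psi(x)\le nE|\pi(N)|$. Since $\pi^*=|\pi|$ on $Y$, summing over $x$ gives
\begin{equation}\label{eq:fill}
E[\pi^*(N)]\le n(n+1)E|\pi(N)|.
\end{equation}

\emph{Step 5: comparison with a square.} Let $z_1<\dots<z_j$ be the points of $Z$, and let $\chi(x)=\prod_{1\le i\le j/2}(x-\zeta_i)$ with $\zeta_i=z_{2i}-1/2$. The difference
\[
\Delta(t)=\#\{i:z_i\le t\}-2\#\{i:\zeta_i\le t\}
\]
takes values in $\{-1,0,1\}$. For $x,z\in[0,n]$, we have $\log\max(|x-z|,1)=\int_1^n\mathbf 1\{|x-z|>t\}\diff t/t$. Thus, for $x\in\{0,\dots,n\}$,
\[
\left|\log\frac{\pi^*(x)}{\prod_i\max(|x-\zeta_i|,1)^2}\right|
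=\left|\int_1^n\big(\Delta(x-t)+\Delta(\infty)-\Delta(x+t)\big)\frac{\diff t}t\right|\le3\log n .
\]
The $\zeta_i$ are half-integers at mutual distance at least two. So at most one of the factors $|x-\zeta_i|$ is smaller than one, and it then equals $1/2$. We conclude that $|\pi|\le\pi^*\le4n^3\chi^2$ and $\chi^2\le n^3\pi^*$ on $\{0,\dots,n\}$. Combining these inequalities with \eqref{eq:squares} and \eqref{eq:fill} yields \eqref{eq:binomial}.
\end{proof}

\subsection{A sharp tail bound}

\begin{theorem}\label{thm:tail}
Let $w$ be a score, let $k/d\to\alpha\in[0,1]$ and let $\varepsilon>0$. There is $c>0$ such that, for all large $d$ and every density $P$ of degree $k$ on $[0,1]^d$,
\[
\int P\,\mathbf 1\{W_d\ge R_w(\alpha)+\varepsilon\}\le e^{-cd}.
\]
\end{theorem}
\begin{proof}
Choose $\lambda\ge\lambda_*$ and $\eta>0$ such that $\ell_\lambda(\alpha+3\eta)\le R_w(\alpha)+\varepsilon$. Let $f$ be the conditional expectation of $f_\lambda$ given a finite partition of $[0,1]$ into intervals, and let $g=2(1-1/f)$. Then $f$ takes finitely many values in $(0,2]$ and $\int f=1$. If the partition is fine enough, $|g-g_\lambda|\le\eta$. By \eqref{eq:f}, for large $d$,
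\begin{equation}\label{eq:event}
\{W_d\ge R_w(\alpha)+\varepsilon\}\subseteq\left\{\sum_mg(u_m)\ge k+\eta d\right\}.
\end{equation}

We now reduce to Bernoulli coordinates. A finitely supported distribution with mean one is a finite mixture of distributions with mean one and at most two atoms. Hence there are rvs $(V,J,B)$ with the following properties: $V$ is standard uniform; $J$ takes values in $\{1,\dots,L\}$; and given $J=i$, the rv $B$ is Bernoulli with mean $q_i\in(0,1)$ and $f(V)=f^{(i)}(B)$, where $(q_i,f^{(i)})$ satisfies the assumptions of Lemma \ref{lem:binomial}. For a component with a single atom, take $f^{(i)}=1$ and $q_i=1/2$. Let $K$ be the largest of the $L$ constants given by that lemma.

Let $(V_m,J_m,B_m)$, $m=1,\dots,d$, be independent copies of this triple, and let $\Gamma=\sum_mg(V_m)$. We condition on $\boldsymbol J$ and write $E'$ for the conditional expectation. Let $n_i$ be the number of indices $m$ with $J_m=i$, and let $N_i$ be the sum of the corresponding $B_m$. The $N_i$ are independent binomial rvs, and $\Gamma$ is a function of $\boldsymbol N$.

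Since $P$ has degree $k$, the rv $E'[P(\boldsymbol V)\mid\boldsymbol B]$ is a multilinear polynomial of degree at most $k$ in $\boldsymbol B$. Given $\boldsymbol N$, a monomial with $l_i$ variables from the $i$th group has mean $\prod_i\binom{N_i}{l_i}/\binom{n_i}{l_i}$. Hence
\[
E'[P(\boldsymbol V)\mid\boldsymbol N]=\Psi(\boldsymbol N)\ge0,
\]
where $\Psi$ is a polynomial of total degree at most $k$ and of degree at most $n_i$ in its $i$th variable.

Let $\beta_i(x)$ be the conditional probability that $N_i=x$. Let $\pi_{i,j}$, of degree $j=0,\dots,n_i$, be the orthonormal polynomials for the \emph{squared} weights $\beta_i(x)^2$. We may expand
\[
\Psi(\boldsymbol x)=\sum_{j_1+\dots+j_L\le k}c_{\boldsymbol j}\prod_{i=1}^L\pi_{i,j_i}(x_i),
\]
with at most $(d+1)^L$ terms. Orthonormality and the Cauchy-Schwarz inequality give
\[
|c_{\boldsymbol j}|\le\left(\sum_{\boldsymbol x}\Psi(\boldsymbol x)^2\prod_i\beta_i(x_i)^2\right)^{1/2}\le E'[\Psi(\boldsymbol N)],\qquad E'|\pi_{i,j}(N_i)|\le\sqrt{d+1}.
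\]
We apply the triangle inequality to the expansion, and Lemma \ref{lem:binomial} to each factor. For $s\in[0,1]$, this yields
\[
E'\left[P(\boldsymbol V)e^{s\Gamma}\right]=E'\left[\Psi(\boldsymbol N)e^{s\Gamma}\right]\le4^L(d+1)^{10L}e^{sk+Ks^2d}E'[P(\boldsymbol V)].
\]
Average over $\boldsymbol J$. By Markov's inequality, $P$ gives the right side of \eqref{eq:event} a mass of at most $4^L(d+1)^{10L}e^{-(s\eta-Ks^2)d}$. Taking $s=\min(1,\eta/(2K))$ completes the proof.
\end{proof}

\section{Extreme negative dependence}\label{sec:main}

\subsection{Two scores}

The function $\Phi$ is strictly concave and vanishes at $0$ and $1$. For $u\in[0,1]$, let $u^\dagger$ be the other point at which $\Phi$ takes the value $\Phi(u)$, with $u^\dagger=u$ at the maximizer. Define
\begin{equation}\label{eq:scores}
w_-(u)=-\phi(u)\phi(u^\dagger),\qquad w_+(u)=\phi(u)^2-(1-b)\phi(u).
\end{equation}
Note that $w_-$ is a nonnegative function of $\Phi$. For every bounded measurable $h$, we have
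\begin{equation}\label{eq:fold}
\int h(\Phi)\phi=0,\qquad \int h(\Phi)\phi^2=\int h(\Phi)w_- .
\end{equation}
To see this, substitute $y=\Phi(u)$ on the two intervals where $\Phi$ is monotone. The two contributions to the first integral cancel. Both sides of the second identity become $\int_0^{\max\Phi}h(y)(|\phi(u)|+|\phi(u^\dagger)|)\diff y$, where $\Phi(u)=y$.

Both functions in \eqref{eq:scores} are continuous, equal to $b$ at $0$ and $1$, and smaller than $b$ on $(0,1)$. For $w_+$, this follows from $w_+=b-(1-\phi)(b+\phi)$. They are thus scores with maximum $b$ and integral $\sigma^2$. Writing $R_\pm=R_{w_\pm}$, Lemma \ref{lem:R} gives
\begin{equation}\label{eq:ends}
R_\pm(0)=\sigma^2<R_\pm(\alpha)<b=R_\pm(1),\qquad0<\alpha<1.
\end{equation}

\subsection{Bounds on the dependence parameter}

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$, and let $k=k(d)\in\{2,\dots,d\}$ satisfy $k/d\to\alpha\in[0,1]$. Then
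\[
-\frac1{R_-(\alpha)}\le\liminf_{d\to\infty}d\,\theta_{d,k}\le\limsup_{d\to\infty}d\,\theta_{d,k}\le-\frac1{R_+(\alpha)} .
\]
\end{theorem}
\begin{proof}
Write $S(\bu)=\sum_m\phi(u_m)$.

\emph{Lower bound.} Let $\bU$ have an exchangeable copula in $\mathcal C_{d,k}$ with bivariate parameter $\theta<0$. Fix $\varepsilon\in(0,\sigma^2)$, and let $P$ be the density of Proposition \ref{prop:reach} for the score $w_-$, with $k-2$ in place of $k$.

Each summand $P_0$ of $P$ is a function of at most $k-2$ of the $\Phi(u_m)$. So $E[P_0(\bU)\phi(U_i)\phi(U_j)]$ can be computed from a $k$-variate margin, whose density has the form \eqref{eq:density}. By \eqref{eq:fold}, a term of the resulting integral vanishes whenever some $\phi(u_m)$ appears in it exactly to the first power. If $i=j$, only the constant term of \eqref{eq:density} contributes. If $i\ne j$, only the term with $A=\{i,j\}$ contributes. Let $T(\bu)=\sum_mw_-(u_m)$. Summing over $P_0$, $i$ and $j$, and using \eqref{eq:fold} again, we get
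\[
0\le E\left[P(\bU)S(\bU)^2\right]=\int P\left\{T+\theta\left(T^2-\sum_mw_-(u_m)^2\right)\right\}.
\]
Put $t=\int PT\ge(R_-(\alpha)-\varepsilon)d$. We have $\sum_mw_-(u_m)^2\le bT$ and $\int PT^2\ge t^2$, so $0\le t+\theta(t^2-bt)$. For large $d$, this gives $\theta\ge-1/(t-b)$. Let $d\to\infty$ and then $\varepsilon\to0$.

\emph{Upper bound.} We construct a signed function of the form \eqref{eq:density} and show that its $k$-variate margins are those of a probability measure. Fix $v>R_+(\alpha)$ and $\varepsilon\in(0,1)$. Choose $\delta\in(0,1)$ such that
\[
v':=(1-\delta)v-|1-b|\delta>R_+(\alpha).
\]
Let $X$ be a standard normal rv conditioned on $|X|\le M$, and let $\kappa=\int_{-M}^Me^{-x^2/2}\diff x$. We fix $M$ so large that $E[X^2]\ge1-\varepsilon$ and $\int_{|x|>M}e^{-\delta x^2/2}\diff x\le\varepsilon\kappa$. With $\mathrm i=\sqrt{-1}$, define
\[
F(\bu)=E\left[\prod_{m=1}^d\left(1+\frac{\mathrm iX\phi(u_m)}{\sqrt{vd}}\right)\right].
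\]
The odd moments of $X$ vanish. Hence $F$ is real and has the form \eqref{eq:density}, with $\nu_A=-E[X^2]/(vd)$ when $|A|=2$.

Let $\tau(\bu)=1-(vd)^{-1}\sum_m\phi(u_m)^2$, which is bounded uniformly in $\bu$ and $d$. The expansion $\log(1+\mathrm iy)=\mathrm iy+y^2/2+O(|y|^3)$ gives, uniformly in $\bu$,
\begin{equation}\label{eq:gauss}
F(\bu)=\frac1\kappa\int_{-M}^M\cos\left(\frac{xS(\bu)}{\sqrt{vd}}\right)e^{-\tau(\bu)x^2/2}\diff x+O(d^{-1/2}).
\end{equation}
In particular, $|F|$ is bounded by a constant independent of $d$. We distinguish three cases.
\begin{enumerate}
\item If $\tau(\bu)\ge\delta$, the integral in \eqref{eq:gauss} taken over all of $\mathbb R$ is positive. By the choice of $M$, we get $F(\bu)\ge-\varepsilon-O(d^{-1/2})$.
\item If $|S(\bu)|\ge\delta d$, one integration by parts gives $F(\bu)=O(d^{-1/2})$.
\item Otherwise, $\bu$ belongs to the set $\mathcal B=\{\sum_mw_+(u_m)\ge v'd\}$.
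\end{enumerate}
By Theorem \ref{thm:tail}, the mass of $\mathcal B$ under a density of degree $k$ tends to zero, uniformly over all such densities. Therefore, for large $d$,
\begin{equation}\label{eq:positive}
\int PF\ge-2\varepsilon\qquad\text{for every density $P$ of degree $k$.}
\end{equation}

Let $\widetilde F=(F+2\varepsilon)/(1+2\varepsilon)$. Consider the functional $\Lambda(h)=\int h\widetilde F$ on the linear span of the continuous functions of at most $k$ coordinates. It is positive by \eqref{eq:positive}, and $\Lambda(1)=1$. Its norm with respect to the supremum norm is thus one. By the Hahn-Banach theorem, it extends to all continuous functions on $[0,1]^d$ with norm one. The extension has value one at the constant function $1$, so by the Riesz representation theorem it is given by a probability measure.

This measure has the same $k$-variate margins as $\widetilde F$. Their densities are continuous functions of the form \eqref{eq:density}, and they must be nonnegative. By Lemma \ref{lem:converse}, the measure defines a copula in $\mathcal C_{d,k}$. Hence
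\[
d\,\theta_{d,k}\le-\frac{E[X^2]}{(1+2\varepsilon)v}\le-\frac{1-\varepsilon}{(1+2\varepsilon)v}
\]
for large $d$. Let $d\to\infty$, then $\varepsilon\to0$ and $v\downarrow R_+(\alpha)$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Fix $p\in(0,1)$ and let $k=k(d)\in\{2,\dots,d\}$. Every limit point of $\theta_{d,k}/\theta_{d,d}$ lies in $[1,(1+p)/p]$. The ratio tends to $(1+p)/p$ if and only if $k/d\to0$, and it tends to $1$ if and only if $k/d\to1$.
\end{corollary}
\begin{proof}
Along a subsequence on which $k/d\to\alpha$, Theorem \ref{thm:main} and \eqref{eq:end} place the limit points of the ratio in $[b/R_+(\alpha),b/R_-(\alpha)]$. All the claims now follow from \eqref{eq:ends} and $b/\sigma^2=(1+p)/p$.
\end{proof}

\subsection{FGM margins}

When $p=1/2$, the two bounds of Theorem \ref{thm:main} coincide.

\begin{corollary}\label{cor:fgm}
Let $p=1/2$, $2\le k\le d$ and $k/d\to\alpha\in[0,1]$. Then $d\,\theta_{d,k}\to-1/R(\alpha)$, with $R$ as in \eqref{eq:intro}. For $\alpha\ge\alpha_*=2-2/(3(1-r_*^2))\approx0.177$, we have
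\[
R(\alpha)=1-(r_*^{-2}-1)(1-\alpha)\approx1-0.577(1-\alpha).
\]
\end{corollary}
\begin{proof}
Here $\phi(u)=1-2u$ and $u^\dagger=1-u$, so $w_-=w_+=(1-2u)^2$. For $\lambda=r^{-2}$, we find $G(\lambda)=r\artanh r$, and the equation for $\lambda_*$ becomes $2(1-r^2)\artanh r=r$. Thus \eqref{eq:R} reduces to \eqref{eq:intro}, and Theorem \ref{thm:main} gives the limit. With $A=r^{-1}\artanh r$, direct integration gives $\|f_\lambda\|^2=(A+(1-r^2)^{-1})/(2A^2)$. At $r=r_*$, this equals $3(1-r_*^2)$. The last claim follows from Lemma \ref{lem:R}.
\end{proof}

By \eqref{eq:variance}, the smallest variance of $U_1+\dots+U_d$ over $\mathcal C_{d,k}$, divided by its value under independence, then tends to $1-1/(3R(\alpha))$. Table \ref{tab:gain} shows that the improvement over the END copula remains substantial even when the FGM margins involve half of the coordinates.

\begin{table}[ht]
\centering
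\begin{tabular}{lrrrrrrrr}
\toprule
$\alpha$ & 0 & 0.01 & 0.05 & 0.1 & 0.25 & 0.5 & 0.75 & 1\\
\midrule
$\lim\theta_{d,k}/\theta_{d,d}$ & 3.00 & 2.66 & 2.31 & 2.10 & 1.76 & 1.41 & 1.17 & 1.00\\
Relative variance of the sum & 0.00 & 0.11 & 0.23 & 0.30 & 0.41 & 0.53 & 0.61 & 0.67\\
\bottomrule
\end{tabular}
\caption{Limiting optimal values for copulas with $k$-variate FGM margins when $k/d\to\alpha$.}\label{tab:gain}
\end{table}

\begin{remark}
When $k=o(d)$, the Hahn-Banach argument can be replaced by a formula, for any $p$. In the proof of Theorem \ref{thm:main}, let $H=F\mathbf 1_{\mathcal B}$, and let $H_B$ be the integral of $H$ over the coordinates outside $B$. The truncated Hoeffding decomposition $H^{(k)}=\sum_{|A|\le k}\sum_{B\subseteq A}(-1)^{|A\setminus B|}H_B$ has the same $k$-variate margins as $H$. It has $e^{o(d)}$ terms, and by Hoeffding's inequality they are uniformly $O(e^{-cd})$ for some $c>0$. For large $d$, the function $(F-H+H^{(k)}+2\varepsilon)/(1+2\varepsilon)$ is therefore a bounded exchangeable copula density with the required margins.
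\end{remark}

\section{Bivariate margins}\label{sec:biv}

For $k=2$ and $p=1/n$, where $n\ge2$ is an integer, we can attain the bound \eqref{eq:variance} exactly in suitable dimensions. The construction of \cite{BCLM} attaches one coordinate to each Bernoulli rv. We attach $n+1=(1+p)/p$ coordinates, in such a way that they are pairwise independent.

\subsection{Stochastic representation}

We use the Coxian-2 identity of \cite[Proposition 1]{BCLM}: if $Y_1$ and $Y_2$ are standard exponential, $I$ is Bernoulli with mean $x\in(0,1)$, and the three are independent, then $(1-x)Y_1+IY_2$ is standard exponential.

\begin{lemma}\label{lem:block}
Let $p=1/n$, and let $I$ be Bernoulli with mean $p$. Let $e_1,\dots,e_{n+1}$ be the columns of an independent Haar distributed unitary matrix of size $n+1$. Let $\Pi$ be the orthogonal projection of $\mathbb C^{n+1}$ onto its first $1+I$ coordinates, and define
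\[
X_m=|\Pi e_m|^2,\qquad U_m=(1-X_m)^{n-1},\qquad m=1,\dots,n+1 .
\]
Given $I$, each $U_m$ has density $h_I$. The $U_m$ are pairwise independent standard uniform rvs, and
\[
\sum_{m=1}^{n+1}\phi(U_m)=\frac{nI-1}{n-1}.
\]
\end{lemma}
\begin{proof}
The substitution $u=(1-x)^{n-1}$ turns the uniform distribution into $Beta(1,n-1)$, and it gives
\[
\phi(u)=\frac{nx-1}{n-1},\qquad h_0(u)=\frac{n(1-x)}{n-1},\qquad h_1(u)=nx .
\]
The formula for the sum follows from $\sum_mX_m=\operatorname{tr}\Pi=1+I$.

The squared moduli of the coordinates of a uniform complex unit vector have a Dirichlet distribution with all parameters equal to one. So $X_m$ is $Beta(1,n)$ given $I=0$, and $Beta(2,n-1)$ given $I=1$. These distributions correspond to the densities $h_0$ and $h_1$ for $U_m$. Hence $U_m$ is uniform, and Bayes' formula gives $\Pr(I=1\mid X_1=x)=x$.

Given $(I,e_1)$, the vector $e_2$ is uniform on the unit sphere of the $n$-dimensional space $e_1^\perp$. The nonzero eigenvalues of the quadratic form $|\Pi e|^2$ on this space are those of $\Pi(\mathrm{Id}-e_1e_1^*)\Pi$, namely $1-X_1$ and, if $I=1$, also $1$. Thus, given $X_1=x$, the rv $X_2$ is distributed as $(1-x)D_1+I'D_2$. Here $(D_1,\dots,D_n)$ is Dirichlet with all parameters equal to one, and $I'$ is an independent Bernoulli rv with mean $x$.

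Multiplication by an independent gamma rv $\Theta$ with shape $n$ and rate one turns $D_1$ and $D_2$ into independent standard exponential rvs. The Coxian-2 identity then gives $E[X_2^l\mid X_1=x]=l!/E[\Theta^l]$ for every $l\ge1$. These moments do not depend on $x$, and $X_2$ is bounded, so $X_1$ and $X_2$ are independent. The other pairs follow by exchangeability.
\end{proof}

\subsection{Optimal copulas}

\begin{theorem}\label{thm:biv}
\begin{enumerate}
\item If $p=1/n$ for an integer $n\ge2$ and $n(n+1)$ divides $d$, then $\theta_{d,2}=-(n^2-1)/(d-1)$.
\item If $p=1/2$ and $d\ge4$ is even, then $\theta_{d,2}=-3/(d-1)$.
\end{enumerate}
In both cases, $\theta_{d,2}=\theta_{d,d}(1+p)/p$, and the infimum is attained by an exchangeable copula.
\end{theorem}
\begin{proof}
In both cases $pd$ is an integer, so $\theta_{d,d}=-1/(b(d-1))$. By \eqref{eq:variance}, it suffices to construct a copula in $\mathcal C_{d,2}$ with $\sum_m\phi(U_m)=0$, and then to permute its coordinates at random.

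For the first statement, let $N=d/(n+1)$, and let $(I_1,\dots,I_N)$ be the indicator vector of a uniformly chosen subset of size $N/n$. Attach to each $I_l$ a block as in Lemma \ref{lem:block}, using independent unitary matrices. Two coordinates in the same block are independent. Given $\bI$, two coordinates in different blocks $l$ and $l'$ are independent with densities $h_{I_l}$ and $h_{I_{l'}}$. Every bivariate margin is therefore GFGM$(p)$. Finally, $\sum_m\phi(U_m)=\sum_l(nI_l-1)/(n-1)=0$.

For the second statement, every even $d\ge4$ is a sum of fours and sixes, and we may concatenate independent vectors. The first statement covers $d=6$. For $d=4$, take one block with $n=2$, and put $Z_m=1-2U_m$ and $\xi=2I-1$. Then $Z_1+Z_2+Z_3=\xi$, and $Z_m$ has density $(1+\xi z)/2$ on $[-1,1]$ given $\xi$. Let $\varrho$ be an independent rv with density $4t^3$ on $[0,1]$, and permute the coordinates of $\varrho\,(Z_1,Z_2,Z_3,-\xi)$ uniformly at random. Their sum is zero.

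We compute the density of the first two coordinates at a point $(y,z)$ with $|y|<|z|=t$. With probability $1/2$, both come from the $Z_m$. With probability $1/4$, the second is $-\varrho\xi$. In the remaining case, the first has the larger modulus and there is no contribution. The density is therefore
\[
\frac12\int_t^1\frac{4s^3}{4s^2}\diff s+\frac14\cdot2t^3\cdot\frac1{2t}\left(1-\frac{yz}{t^2}\right)=\frac{1-yz}4 .
\]
By symmetry, this formula holds almost everywhere on $[-1,1]^2$. After the map $z\mapsto(1-z)/2$, every bivariate margin is the FGM copula with $\theta=-1$.
\end{proof}

\begin{remark}
The four-dimensional distribution in this proof has a density proportional to $\max_m|z_m|$ on the zero-sum section of the cube. It is known as a distribution of uniform rvs with constant sum; see \cite{BH}. What we use here is the form of its bivariate margins. For $p=1/2$ and odd $d\ge3$, deleting one coordinate from the exchangeable solution in dimension $d+1$ gives $-3/(d-1)\le\theta_{d,2}\le-3/d$.
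\end{remark}

\section{Conclusion}\label{sec:conclusion}

The bound on average pairwise dependence in the GFGM$(p)$ family is a constraint on nearly all the coordinates at once. If only margins of order $o(d)$ must belong to the family, the bound improves asymptotically by the factor $(1+p)/p$, and by no more. Some improvement survives for margins of order $\alpha d$ with any $\alpha<1$, and we have determined it exactly for FGM margins.

Three questions remain. For $p\ne1/2$ and $0<\alpha<1$, we do not know whether $d\,\theta_{d,k}$ converges or whether either bound of Theorem \ref{thm:main} is sharp. For $0<\alpha<1$, our copulas come from an extension theorem, and a sampling procedure like that of Section \ref{sec:biv} would be useful. Finally, we have only treated a common shape parameter $p$, whereas \cite{BCLM} allows a different one for each coordinate.

\end{document}
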